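# Unknown Periods and Partial Repetitions via Linear Sketches

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the periodicity of a length-$n$ integer signal $\mathbf a$, with polynomially bounded entries, in one pass over a turnstile stream. Crouch and McGregor gave polylogarithmic linear sketches for two tasks. One approximates the $\ell_2$ distance $\mathrm D_p(\mathbf a)$ to the nearest $p$-periodic signal when $p$ is fixed in advance. The other finds the period when it divides $n$. We relax both restrictions. A single sketch of $\tilde O(\epsilon^{-2})$ bits $(1+\epsilon)$-approximates $\mathrm D_p(\mathbf a)$ simultaneously for every $p\le\sqrt{n/(2+2\ln n)}$ and every $p\mid n$. The first range is optimal up to logarithmic factors, since a linear sketch that covers all $p\le P$ needs $\tilde\Omega(P/\sqrt n)$ bits. If the period is promised to be at most $P\le0.49n$, we find it exactly with $\tilde O(1+(P^2/n)^{1/3})$ bits, whether or not it divides $n$. Finally, $\tilde O(\epsilon^{-2})$ bits suffice to estimate $\mathrm D_p(\mathbf a)^2$ for all $p\le n$ with additive error $\epsilon\|\mathbf a\|_2^2$. Our improvements concern space, not running time.

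## 1 Introduction

A signal $\mathbf a=(a_0,\dots,a_{n-1})$ is *$p$-periodic* if $a_i=a_{i+p}$ whenever $0\le i<n-p$. The least such $p\ge1$ is $\operatorname{period}(\mathbf a)$. Let $\Pi_p$ be the orthogonal projection onto the $p$-periodic signals, which replaces each entry by the mean of its residue class modulo $p$. The distance to $p$-periodicity is
$$\mathrm D_p(\mathbf a)=\|\mathbf a-\Pi_p\mathbf a\|_2 .$$

In the *time-series* model the entries arrive from left to right. In the *turnstile* model they start at zero and are incremented and decremented in any order. A *linear sketch* stores the image of $\mathbf a$ under a random linear map. It can therefore follow turnstile updates, and sketches built at different sites can be added.

Crouch and McGregor [4] introduced linear sketches for periodicity. Their algorithms need either to be told the period or to assume that it divides $n$. Both conditions are limiting, because someone recording a signal seldom knows its period and so cannot stop at the end of a cycle. They posed the problem of finding the period, with or without noise, when the last repetition is incomplete. This paper addresses that problem.

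### 1.1 Our Results and Related Work

Theorem 1 of [4] uses $\tilde O(\epsilon^{-2})$ bits to $(1+\epsilon)$-approximate $\mathrm D_p(\mathbf a)$ for one given $p$. Our main result (Theorem 1) uses the same space, up to logarithmic factors, for all
$$p\le P_0:=\sqrt{n/(2+2\ln n)}\qquad\text{and all}\qquad p\mid n$$
at once. Repeating the earlier sketch for each of these periods would take about $\epsilon^{-2}\sqrt n$ bits. Since a relative approximation detects zero, our sketch also finds the period whenever it is at most $P_0$ or divides $n$. The second case is Theorem 2 of [4].

The value $P_0$ is the right threshold up to logarithmic factors. We show that a linear sketch covering every $p\le P$ needs $\Omega(P/(\sqrt n\log^{3/2}n))$ bits (Theorem 4). This holds for any polynomial approximation factor, on signals whose entries have a suitable polynomial bound. It also holds for sketches that use modular arithmetic.

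We next consider longer exact periods. If $\operatorname{period}(\mathbf a)\le P\le0.49n$ is promised, we compute it with $\tilde O(1+(P^2/n)^{1/3})$ bits (Theorem 2). This is polylogarithmic for $P\le\sqrt n\operatorname{polylog}n$, and it is $\tilde O(n^{1/3})$ over the whole range.

For noisy signals, Theorem 3 of [4] finds an approximate period among the divisors of $n$, with an additive gap. We obtain that guarantee among all periods $p\le n$, still in space $\operatorname{poly}(\log n,1/\text{gap})$ (Theorem 3).

In the time-series model, Ergün, Jowhari and Sağlam [8] find periods up to $n/2$ in polylogarithmic space. Later work in that model allows mismatches, wildcards and edits [5–7]. Those algorithms depend on the order of arrival. The cyclic-shift results of [4] were developed further in [2, 9], and we do not treat shifts here. Uznański [15] recently applied Fourier sampling to time-series pattern matching. We know of no earlier turnstile result for an unknown period that need not divide $n$.

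Several of our ingredients are borrowed. Sampling in the Fourier domain, testing prime powers, and using two sets of shifts all appear in [4]. Expansions in Farey frequencies are used in signal processing [16], and their near-orthogonality is the principle of the large sieve [12]. Gaussian filters are standard in sparse Fourier transforms [10]. We credit other tools where they are used.

**Notation.** Let $[n]=\{0,\dots,n-1\}$ and $e(x)=\exp(2\pi\mathrm ix)$. We write $\|\theta\|_{\mathbb T}$ for the distance from $\theta$ to the nearest integer. Euler's function is $\phi$, and we use $d/\phi(d)=O(\log n)$ for $d\le n$. The base of $\log$ is 2, and $\tilde O,\tilde\Omega$ hide powers of $\log n$. For matrices, $|H|\le\Gamma$ is meant entrywise. "With high probability" means with probability $1-n^{-c}$ for any desired constant $c$. A *negligible* quantity has magnitude $n^{-\omega(1)}$. We assume that $n$ is sufficiently large.

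**Precision.** A stream consists of $\operatorname{poly}(n)$ polynomially bounded integer updates, so $|a_i|\le M$ for a known $M=\operatorname{poly}(n)$. Accuracy parameters are at least $1/\operatorname{poly}(n)$. Coefficients of linear forms are rounded to $O(\log n)$ bits, which changes their values by an arbitrarily small inverse polynomial.

Space is counted in bits and includes random seeds and workspace. Coefficients are recomputed when needed. This takes quasi-polynomial time in Sect. 3.1 and polynomial time elsewhere, so we do not retain the fast updates of Theorems 1 and 2 of [4].

## 2 Fourier Preliminaries and Sketching Tools

### 2.1 Frequencies and Their Orders

A *frequency* is an element of $\mathbb R/\mathbb Z$. The *order* of a rational frequency is its denominator in lowest terms. Let $\Theta_p=\{h/p:h\in[p]\}$ be the set of frequencies whose order divides $p$. The vectors
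$$\mathbf v_\theta=n^{-1/2}(e(i\theta))_{i\in[n]},\qquad\theta\in\Theta_p,$$
span the complex $p$-periodic signals, whether or not $p\mid n$. Summing a geometric series shows that, for any interval $I$ of integers and $\theta\ne0$,
$$\Big|\sum_{i\in I}e(i\theta)\Big|\le\frac1{2\|\theta\|_{\mathbb T}} .\tag{1}$$

A large periodic component can hide a small deviation from periodicity. To obtain relative error, we must discard the frequencies in $\Theta_p$ before we know $p$. The next lemma makes this possible. It combines the prime-power test of [4] with isolation modulo small primes, as in [13].

**Lemma 1.** *There are $K=\operatorname{polylog}n$ sets $F_1,\dots,F_K\subseteq\{1,\dots,n\}$, with membership decidable in polylogarithmic space, that have the following property. If $d,q\le n$ and $d\nmid q$, then some $F_j$ contains $d$ and contains no divisor of $q$.*

*Proof.* Take one set for each prime $\ell$ among the first $\lceil\log^2n\rceil+1$ primes and each residue $r$ modulo $\ell$. It consists of the integers that have a prime-power divisor $t>1$ with $t\equiv r\pmod\ell$.

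If $d\nmid q$, choose a prime power $t$ that divides $d$ but not $q$. The integer $q$ has at most $\log n$ prime-power divisors $t'>1$. The product of the numbers $|t-t'|$ is a positive integer at most $n^{\log n}$, so it has at most $\log^2n$ prime factors. Hence one of our primes $\ell$ does not divide it. The set indexed by $\ell$ and $t\bmod\ell$ is as required. ∎

### 2.2 Sketching Quadratic Forms

We use two known sketches.

**Proposition 1.** *Let $\mathbf z$ be an integer vector of dimension $\operatorname{poly}(n)$, defined by a stream as above, and let $c$ be a constant.*

1. *A linear sketch of $\tilde O(\eta^{-2})$ bits $(1+\eta)$-approximates $\|\mathbf z\|_2^2$ with high probability [1].*
2. *If $\mathbf z\neq0$, a linear sketch of $\operatorname{polylog}n$ bits yields an index whose law is within total variation distance $n^{-c}$ of $(z_\nu^2/\|\mathbf z\|_2^2)_\nu$ [11].*

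These let us estimate a form that is chosen after the stream, provided that an entrywise bound on it is known beforehand. In the next lemma, all matrices have polynomially bounded dimensions and entries. The entries are computable to inverse-polynomial precision in polylogarithmic space.

**Lemma 2.** *Let $X,Y\in\mathbb C^{N\times n}$. Let $\Gamma$ be a symmetric nonnegative $N\times N$ matrix with row sums at most $g$, where $g\ge1$. Fix a constant $c$ and a family of $\operatorname{poly}(n)$ matrices $H$ with $|H|\le\Gamma$. There is a linear sketch of $\tilde O(\eta^{-2})$ bits that, with high probability, estimates every $(X\mathbf a)^*H(Y\mathbf a)$ to within*
$$\eta g\,(\|X\mathbf a\|_2^2+\|Y\mathbf a\|_2^2)+n^{-c}.$$

*Proof.* Add $g/N$ to each entry of $\Gamma$. This at most doubles the bound on the row sums and lets us divide by the entries. Put $\mathbf x=X\mathbf a$ and $\mathbf y=Y\mathbf a$. Let $\mathbf z$ list the real and imaginary parts of the numbers
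$$\tfrac12\sqrt{\Gamma_{jl}}\,(x_j+uy_l),\qquad j,l\in[N],\quad u\in\{\pm1,\pm\mathrm i\}.$$
Then $\mathbf z$ is linear in $\mathbf a$, and $\|\mathbf z\|_2^2\le2g(\|\mathbf x\|_2^2+\|\mathbf y\|_2^2)$. The identity $\bar x_jy_l=\frac14\sum_u\bar u\,|x_j+uy_l|^2$ gives
$$\mathbf x^*H\mathbf y=\sum_\nu w_\nu z_\nu^2,$$
where each weight $w_\nu$ equals some $\bar uH_{jl}/\Gamma_{jl}$. In particular $|w_\nu|\le1$.

Round and scale the map $\mathbf a\mapsto\mathbf z$ so that Proposition 1 applies. Estimate $\|\mathbf z\|_2^2$, and draw $O(\eta^{-2}\log n)$ independent indices. For each $H$, output the estimated squared norm times the average sampled weight. By Hoeffding's inequality and a union bound, all errors are at most $\eta\|\mathbf z\|_2^2/2$, for suitable constants. Rounding adds at most $n^{-c}$. ∎

## 3 Periodicity

### 3.1 Distance from Many Periodicities

Let $\mathcal P$ be either $\{p:p\le P_0\}$ or $\{p:p\mid n\}$. We build one sketch for each choice. Put $\Theta=\bigcup_{p\in\mathcal P}\Theta_p$, and let $B$ have the columns $\mathbf v_\theta$ for $\theta\in\Theta$. Write
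$$G=B^*B=I+E,\qquad\Lambda=|E|,$$
where the absolute value is entrywise.

The row sums of $\Lambda$ are at most $1/2$. For the divisors of $n$ we have $E=0$. In the other case, distinct frequencies are at least $P_0^{-2}$ apart, so (1) bounds each row sum by
$$2\sum_{1\le j\le P_0^2}\frac{P_0^2}{2nj}\le\frac{P_0^2(1+\ln n)}n=\frac12 .$$
It follows that $G\succeq I/2$. It also follows that $\Gamma=\sum_{t\ge0}\Lambda^t$ has row sums at most 2.

Define
$$\mathbf c=G^{-1}B^*\mathbf a,\qquad\mathbf r=\mathbf a-B\mathbf c .$$
Both vectors are linear in $\mathbf a$, and neither depends on $p$. Given $p\in\mathcal P$, split $\Theta$ into block 1, which is $\Theta\setminus\Theta_p$, and block 2, which is $\Theta_p$. Let
$$S=G_{11}-G_{12}G_{22}^{-1}G_{21}.$$

**Lemma 3.** *For every $p\in\mathcal P$,*
$$\mathrm D_p(\mathbf a)^2=\|\mathbf r\|_2^2+\mathbf c_1^*S\mathbf c_1,\qquad\|\mathbf c_1\|_2^2\le2\,\mathrm D_p(\mathbf a)^2,\qquad|S|\le\Gamma_{11}.$$

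*Proof.* The vector $\mathbf r$ is orthogonal to the columns of $B$. Hence
$$\|\mathbf a-B\mathbf y\|_2^2=\|\mathbf r\|_2^2+(\mathbf c-\mathbf y)^*G(\mathbf c-\mathbf y).$$
Minimizing over $\mathbf y$ supported on block 2 gives the identity. For every such $\mathbf y$ the last term is at least $\|\mathbf c_1\|_2^2/2$, which gives the second claim.

Finally, $G_{22}^{-1}=\sum_{t\ge0}(-E_{22})^t$, so $|G_{22}^{-1}|\le\Gamma_{22}$. Therefore $|S|\le(I+\Lambda+\Lambda\Gamma\Lambda)_{11}=\Gamma_{11}$. ∎

Truncating these series after $O(\log n)$ terms gives inverse-polynomial precision. Entries of the truncated series can be computed recursively in polylogarithmic space, so Lemma 2 is applicable.

**The sketch.** Assume $\epsilon\le1/2$, and set $\eta=\epsilon/(20K^2)$. Let $\mathbf c^{(j)}$ agree with $\mathbf c$ on the frequencies whose order is in $F_j$ and be zero elsewhere. We keep the sketch of Lemma 2 for each pair $(\mathbf c^{(j)},\mathbf c^{(l)})$, with bound $\Gamma$. We also keep it for the pair $(\mathbf r,\mathbf r)$, with bound $I$. The total space is $\tilde O(\epsilon^{-2})$.

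**The estimate.** Given $p$, let $J$ be the set of indices $j$ such that $F_j$ contains no divisor of $p$. For $j\in J$, the vector $\mathbf c^{(j)}$ is supported on block 1. Thus
$$\|\mathbf c^{(j)}\|_2^2\le2\,\mathrm D_p(\mathbf a)^2 .$$

By Lemma 1, each frequency in block 1 has its order in some $F_j$ with $j\in J$. Assign the frequency to the least such $j$. Let $S^{(j,l)}$ retain the entries of $S$ whose row is assigned to $j$ and whose column is assigned to $l$, and let it be zero elsewhere. Then $|S^{(j,l)}|\le\Gamma$, and
$$\mathrm D_p(\mathbf a)^2=\|\mathbf r\|_2^2+\sum_{j,l\in J}(\mathbf c^{(j)})^*S^{(j,l)}\mathbf c^{(l)} .$$
We estimate each term and take the real part of the sum. With high probability, the error for every $p\in\mathcal P$ is at most
$$(2+8K^2)\,\eta\,\mathrm D_p(\mathbf a)^2+(K^2+1)n^{-c}\le\frac\epsilon2\,\mathrm D_p(\mathbf a)^2+\frac\epsilon8 .$$

If $\mathrm D_p(\mathbf a)\ne0$, some residue class contains two different integers, so $\mathrm D_p(\mathbf a)^2\ge1/2$. In that case the relative error is at most $\epsilon$ and the estimate exceeds $1/4$. If $\mathrm D_p(\mathbf a)=0$, the estimate is at most $1/16$. We therefore replace estimates below $1/4$ by zero. Taking square roots proves our main result.

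**Theorem 1.** *There is a one-pass turnstile linear sketch of $\tilde O(\epsilon^{-2})$ bits that, with high probability, $(1+\epsilon)$-approximates $\mathrm D_p(\mathbf a)$ simultaneously for all $p\le\sqrt{n/(2+2\ln n)}$ and all $p\mid n$. In particular, $\operatorname{polylog}n$ bits determine $\operatorname{period}(\mathbf a)$ whenever it belongs to one of these two sets.*

### 3.2 Determining Periodicity: Noiseless Case

Now suppose that $p=\operatorname{period}(\mathbf a)\le P\le0.49n$, where only $P$ is known. We design tests that never reject $p$ and that, with high probability, reject every $q<p$. The algorithm returns the least candidate that is not rejected.

For the analysis, extend $\mathbf a$ periodically to $\mathbb Z$ and write
$$a_i=\sum_{\theta\in\Theta_p}c_\theta\,e(i\theta),\qquad|c_\theta|\le M .$$
Put $\mu=1/(n^2M)$. Because the signal is integral, a wrong candidate is contradicted by many frequencies. The next lemma is a quantitative form of the fact that one root of unity of each order suffices for exact tests, which also underlies [2].

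**Lemma 4.** *For every $q<p$ there is a $d\mid p$, with $d\nmid q$, such that at least half of the frequencies $\theta$ of order $d$ satisfy $|c_\theta|\ge\mu$.*

*Proof.* Since $\mathbf a$ is not $q$-periodic, some $c_\theta\ne0$ belongs to a frequency of order $d\nmid q$. As $\theta$ ranges over the frequencies of order $d$, the numbers
$$pc_\theta=\sum_{i<p}a_i\,e(-i\theta)$$
are conjugate nonzero algebraic integers. Their product is therefore a nonzero integer. Each has modulus at most $nM$, so at most half of them have modulus below $1/(nM)$. ∎

Fix one such $d$ for each $q<p$, and call the frequencies of order $d$ with $|c_\theta|\ge\mu$ the *witnesses* for $q$.

**Filtering.** For an integer width $1\le\sigma\le n/\log^2n$, let $g(z)=\exp(-z^2/2\sigma^2)$. Poisson summation gives
$$\hat g(\theta):=\sum_{i\in\mathbb Z}g(i)e(i\theta)=\sigma\sqrt{2\pi}\sum_{l\in\mathbb Z}\exp(-2\pi^2\sigma^2(\theta+l)^2).$$
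Thus $\hat g(\theta)\ge\exp(-20)$ when $\|\theta\|_{\mathbb T}\le1/\sigma$. Also, $\hat g(\theta)/\hat g(0)$ is negligible when $\|\theta\|_{\mathbb T}\ge(\log n)/\sigma$.

For a centre frequency $\psi$, define the entire function
$$b(z)=\sum_{i\in\mathbb Z}a_i\,e(-i\psi)\,g(i-z).$$
At an integer $t$ it satisfies
$$b(t)=\sum_{\theta\in\Theta_p}c_\theta\,\hat g(\theta-\psi)\,e(t(\theta-\psi)).\tag{2}$$

The following *band test* compares $b$ with its shift by $q$. It uses two sets of shifts, as in [4, Sect. 4.1]. Since $b$ varies slowly, the shifts can be spaced $\sigma$ apart.

**Lemma 5.** *For given $\sigma$ and $\psi$, there is a linear sketch of $\tilde O(1+\sqrt{P/\sigma})$ bits that tests any $q\le P$ as follows. It never rejects $p$. If $q<p$ has a witness within $1/\sigma$ of $\psi$, it rejects $q$ with probability at least $1/12$.*

*Proof.* Let $W=\lceil\sigma\log n\rceil$ and $R=\lceil\sqrt{P/\sigma}\rceil$. Choose 4-wise independent signs $\xi_t$ and set
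$$Y(z)=\sum_{W\le t<W+P}\xi_t\,b(t+z).$$
Consider the following $\tilde O(R)$ numbers:

- the values $Y(u)$ for $u\in\{0,\sigma,\dots,(R-1)\sigma\}$;
- for each multiple $u'$ of $R\sigma$ in $[0,P+R\sigma)$, the first $O(\log n)$ Taylor coefficients of $s\mapsto Y(u'+\sigma s)$ at zero.

On the disc $|s|\le2$ we have $|Y(u'+\sigma s)|=O(n^2M)$. By Cauchy's estimate, the $l$th coefficient is $O(n^2M2^{-l})$. The listed coefficients therefore determine $Y$ on $[u'-\sigma,u']$ to any desired inverse-polynomial precision.

The bounds on $P$ and $\sigma$ give $2W+2P+R\sigma\le n$. So every argument of $b$ that occurs above, including those on the discs, has real part at distance at least $W-2\sigma$ from $\mathbb Z\setminus[n]$. Omitting the terms $i\notin[n]$ thus changes the listed numbers negligibly. After this omission they are linear forms in the input, and these forms are our sketch.

Given $q$, let $u'$ be the least multiple of $R\sigma$ with $u'\ge q$. Let $u=\sigma\lfloor(u'-q)/\sigma\rfloor$. Then $u+q\in(u'-\sigma,u']$, so we can compute
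$$X=e(q\psi)\,Y(u+q)-Y(u)$$
with error below $\mu/n^2$. We reject $q$ if the computed modulus exceeds $\mu/n^2$.

By (2), $X=\sum_t\xi_t\beta_t$, where
$$\beta_t=e(-(t+u)\psi)\sum_{\theta\in\Theta_p}c_\theta\,(e(q\theta)-1)\,\hat g(\theta-\psi)\,e((t+u)\theta).$$
For $q=p$, every $\beta_t$ is zero. For a witness $\theta$ of $q<p$, we have $|e(q\theta)-1|\ge4/n$. If this witness is within $1/\sigma$ of $\psi$, then Parseval's identity over $p$ consecutive values of $t$ gives
$$\mathbb E|X|^2=\sum_t|\beta_t|^2=\Omega(\mu^2/n^2).$$
Four-wise independence gives $\mathbb E|X|^4\le3(\mathbb E|X|^2)^2$. By the Paley–Zygmund inequality, $|X|^2\ge\mathbb E|X|^2/2$ with probability at least $1/12$. In that event $q$ is rejected. ∎

Set $m=\lceil(n^2/P)^{1/3}\rceil$. We use different tests according to the order $d$ of the witnesses for $q$.

**Orders $d\ge m$.** Run $O(\log^2n)$ independent band tests with $\sigma=m$, choosing each $\psi$ uniformly from $\Theta_{n^2}$. The arcs of length $1/d$ centred at the witnesses do not overlap, and their total length is at least $\phi(d)/(2d)$. Each test therefore rejects $q$ with probability $\Omega(1/\log n)$, so some test rejects it with high probability. The space is $\tilde O(1+\sqrt{P/m})$.

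**Orders $d<m$, when $P>n/\log^5n$.** Put $\sigma_0=\lfloor n/\log^2n\rfloor$. For each $d'$ with $2\le d'<m$, run $O(\log n)$ band tests of width $\sigma_0$, each centred at a uniformly random frequency of order $d'$. When $d'=d$, each centre is a witness with probability at least $1/2$. Each test takes $\tilde O(1)$ bits, so the space is $\tilde O(m)=\tilde O(mP/n)$.

**Orders $d<m$, when $P\le n/\log^5n$.** Here one measurement can serve many orders. Use width $\sigma_0$, and put
$$\rho=\frac{\log n}{\sigma_0},\qquad Z(\psi)=\frac{b(\lfloor n/2\rfloor)}{\hat g(0)} .$$
Up to a negligible error, $Z(\psi)$ is a linear form in the input. Since $\rho\le1/P$, equation (2) has two consequences:

- If $\psi\in\Theta_p$, then $Z(\psi)-c_\psi$ is negligible.
- If $\psi$ is at distance at least $\rho$ from $\Theta_p$, then $Z(\psi)$ is negligible.

For a set $F_j$ from Lemma 1, we form a *bundle* as follows. Include each $d'\in F_j$ with $2\le d'<m$ with probability
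$$\gamma=\min\{1,\ n/(mP\log^5n)\},$$
and give it a uniformly random frequency $\psi_{d'}$ of order $d'$. These choices are pairwise independent across orders. Using separate 4-wise independent signs, store the single number $\sum\xi_{d'}Z(\psi_{d'})$, summed over the included orders.

The bundle is *safe* for $q$ if every included frequency is at distance at least $\rho$ from $\Theta_q$. The decoder can check this from the seed. It rejects $q$ if the bundle is safe for $q$ and the stored number has modulus above $\mu/n^2$. In particular, it never rejects $p$.

Suppose that $q<p$ has witnesses of order $d<m$. Choose $F_j$ containing $d$ and no divisor of $q$. For $d'\in F_j$, the frequency $q\psi_{d'}$ is uniform among those of order $f=d'/\gcd(d',q)\ge2$. At most $2fq\rho$ of those are within $q\rho$ of zero. Hence $\psi_{d'}$ is within $\rho$ of $\Theta_q$ with probability at most
$$\frac{2fq\rho}{\phi(f)}\le\kappa,\qquad\text{where }\kappa=O\!\left(\frac{P\log^4n}{n}\right)=o(1).$$

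With probability at least $\gamma(1/2-\kappa)\ge\gamma/4$, the order $d$ is included and $\psi_d$ is a witness at distance at least $\rho$ from $\Theta_q$. Condition on this event. By pairwise independence, the bundle is unsafe with probability at most $\gamma m\kappa\le1/2$. Since $|Z(\psi_d)|\ge\mu/2$, the Paley–Zygmund inequality shows that the signed sum has modulus at least $\mu/3$ with probability at least $1/12$ over the signs.

Thus the bundle rejects $q$ with probability at least $\gamma/96$. We keep $O(\gamma^{-1}\log n)$ independent bundles for each $F_j$, which takes $\tilde O(1+mP/n)$ bits.

A union bound over $q<p$ now proves correctness. By the choice of $m$, both $\sqrt{P/m}$ and $mP/n$ are at most $1+(P^2/n)^{1/3}$.

**Theorem 2.** *For every $P\le0.49n$, there is a one-pass turnstile linear sketch of $\tilde O(1+(P^2/n)^{1/3})$ bits that computes $\operatorname{period}(\mathbf a)$ with high probability whenever $\operatorname{period}(\mathbf a)\le P$. The period need not divide $n$.*

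### 3.3 Determining Periodicity: Noisy Case

If additive error is acceptable, we can cover every period. Let $V$ be the unitary Fourier matrix, with $V_{ki}=e(ki/n)/\sqrt n$. When $p\nmid n$, the matrix $V\Pi_pV^*$ need not be diagonal. However, its entries obey a bound that does not depend on $p$. Define
$$\Gamma_{kk}=1,\qquad\Gamma_{kl}=\frac1{2n\|(k-l)/n\|_{\mathbb T}}\quad(k\ne l).$$
The row sums of this matrix are at most $2+\ln n$.

**Lemma 6.** *For every $p\le n$, we have $|V\Pi_pV^*|\le5\Gamma$.*

*Proof.* Call a 0–1 matrix a *segment* if its ones occupy consecutive positions on a single diagonal. By (1), every segment $T$ satisfies $|VTV^*|\le\Gamma$.

Write $n=hp+r$ with $0\le r<p$. The entry of $\Pi_p$ at $(i,i')$ is zero unless $i\equiv i'\pmod p$. In that case it is $1/(h+1)$ if their residue is below $r$, and $1/h$ otherwise. Hence
$$\Pi_p=\frac1h\sum_{|t|\le h}T_t-\frac1{h(h+1)}\sum_{0\le s,t\le h}T_{s,t}.$$
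Here $T_t$ has ones along the whole diagonal $i'-i=tp$, and $T_{s,t}$ has ones at $(x+sp,\,x+tp)$ for $0\le x<r$. All of these matrices are segments. The absolute values of their coefficients sum to $(3h+2)/h\le5$. ∎

Now
$$\mathrm D_p(\mathbf a)^2=(V\mathbf a)^*(I-V\Pi_pV^*)(V\mathbf a).$$
Apply Lemma 2 with bound $6\Gamma$ and $\eta=\Theta(\epsilon/\log n)$. It estimates all these quantities to within $\epsilon\|\mathbf a\|_2^2$. The rounding term is absorbed because $\|\mathbf a\|_2\ge1$ unless $\mathbf a=0$, a case that Proposition 1 detects.

To select a period, let $0<\delta<\epsilon<1$. Use the above with accuracy $\Theta(\epsilon\delta)$, together with a norm estimate, to approximate each ratio $\mathrm D_p(\mathbf a)^2/\|\mathbf a\|_2^2$ within $\epsilon\delta/4$. Return the least $p$ whose estimate is at most $\epsilon^2-\epsilon\delta/2$. Its true ratio is below $\epsilon^2$. Every period whose ratio is at most $(\epsilon-\delta)^2\le\epsilon^2-\epsilon\delta$ meets the threshold, and this includes $p=n$.

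**Theorem 3.** *There is a one-pass turnstile linear sketch of $\tilde O(\epsilon^{-2})$ bits that, with high probability, estimates $\mathrm D_p(\mathbf a)^2$ within $\epsilon\|\mathbf a\|_2^2$ for all $p\le n$. For $0<\delta<\epsilon<1$, a sketch of $\tilde O((\epsilon\delta)^{-2})$ bits returns, with high probability, a $p$ such that:*

1. *$\mathrm D_p(\mathbf a)\le\epsilon\|\mathbf a\|_2$;*
2. *no $q<p$ has $\mathrm D_q(\mathbf a)\le(\epsilon-\delta)\|\mathbf a\|_2$.*

## 4 A Lower Bound

We now show that the range of Theorem 1 cannot be extended much beyond $\sqrt n$. In this section, a *$k$-bit linear sketch* is a random homomorphism $\mathcal L$ from $\mathbb Z^n$ to an abelian group that takes at most $2^k$ values on $\{0,1\}^n$. The decoder is arbitrary and knows $\mathcal L$. This definition covers integer matrices, with or without moduli.

Assume $\sqrt n\le P\le n/1000$. Let $Q$ be the set of primes in $(P/2,P]$, so that $|Q|=\Omega(P/\log n)$. Let $R_q:\mathbb R^n\to\mathbb R^q$ sum each residue class modulo $q$. Then $R_q^T\mathbf y$ is the periodic signal that repeats $\mathbf y$. For $j\in[n]$, define the pure tone
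$$\mathbf t_j=(\cos(2\pi ij/n))_{i\in[n]} .$$

### 4.1 Hiding a Tone

We first show that a few real measurements cannot distinguish a typical tone from a slightly perturbed periodic signal.

**Lemma 7.** *For every constant $b\ge1$ there is a $c_0>0$ such that the following holds. Let $1\le k\le c_0P/(\sqrt n\log^{3/2}n)$, and let $U\subseteq\mathbb R^n$ be a subspace of dimension at most $k$. For at least $98\%$ of the pairs $(q,j)\in Q\times[n]$, we can write*
$$\mathbf t_j=R_q^T\mathbf y+\mathbf z+\mathbf x,\qquad\|\mathbf y\|_2\le n^2,\quad\|\mathbf z\|_2\le n^{-b},\quad\mathbf x\perp U .$$

*Proof.* We may assume $U\ne0$. For $\mathbf f\in U$, write $f(\theta)=\sum_if_i\,e(i\theta)$. Let $\Phi(\theta)$ be the column vector of these values for an orthonormal basis of $U$. Bessel's inequality gives $\|\Phi(\theta)\|_2^2\le n$.

Set $\lambda=n^{-2b-2}$, $s=\lceil(b+2)\log n\rceil$ and $N=(s+1)n$. Define
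$$B_j(\theta)=\Big|\frac1n\sum_{i\in[n]}e(i(\theta-j/n))\Big|^{2s},\qquad G_j=\int_0^1B_j\,\Phi\Phi^*\,d\theta .$$
We have $0\le B_j\le1$ and $B_j(j/n)=1$. By (1), $B_j(\theta)\le4^{-s}\le\lambda/n^2$ whenever $\|\theta-j/n\|_{\mathbb T}\ge1/n$.

The entries of $B_j\Phi\Phi^*$ are trigonometric polynomials of degree below $N$. Any nonnegative trigonometric polynomial $h$ of degree below $N$ satisfies
$$\max h\le2N\int_0^1h,\tag{3}$$
because each of its Fourier coefficients has modulus at most its integral.

*Reweighting.* We reduce the weight of the frequencies on which $U$ concentrates, following the idea of Cohen et al. [3]. Put $\alpha=100k/n$, and minimize
$$\ln\det\Big(\lambda I+\sum_j\exp(u_j)\,G_j\Big)-\alpha\sum_ju_j$$
over $u\in(-\infty,0]^n$. The first term is bounded below, so a minimizer exists.

At the minimizer, let $w_j=\exp(u_j)$ and $G=\lambda I+\sum_jw_jG_j$. The first-order conditions say that
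$$w_j\operatorname{tr}(G^{-1}G_j)\le\alpha,$$
with equality whenever $w_j<1$. The left sides sum to $\operatorname{tr}(I-\lambda G^{-1})\le k$. Hence $w_j=1$ for at least $99\%$ of the indices $j$.

Let $w(\theta)=\sum_jw_jB_j(\theta)\le n$, and define
$$F(\theta)=w(\theta)\,G^{-1/2}\Phi(\theta)\Phi(\theta)^*G^{-1/2}.$$
Then $\int F=I-\lambda G^{-1}$. Since $F$ is positive semidefinite of rank at most one, its Frobenius norm is
$$\|F\|_{\mathrm F}=\operatorname{tr}F=\sum_jw_jB_j\,\Phi^*G^{-1}\Phi .$$
Each summand has integral at most $\alpha$, so it is at most $2N\alpha$ by (3). At a given $\theta$, all but two summands are also at most $(\lambda/n^2)(n/\lambda)=1/n$. Therefore $\operatorname{tr}F\le4N\alpha+1=O(k\log n)$. Together with $\int\operatorname{tr}F\le k$, this gives
$$\int_0^1\|F\|_{\mathrm F}^2=O(k^2\log n).\tag{4}$$

*Sampling at $\Theta_q$.* Let $\hat F(\cdot)$ denote the Fourier coefficients of $F$, and put
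$$\Delta_q:=\frac1q\sum_{\theta\in\Theta_q}F(\theta)-\int_0^1F=\sum_{0<|tq|<N}\hat F(tq).$$
The last sum has at most $4N/P$ terms. A nonzero integer of magnitude below $N$ has at most two prime factors in $Q$. The Cauchy–Schwarz inequality, Parseval's identity and (4) therefore give
$$\frac1{|Q|}\sum_{q\in Q}\|\Delta_q\|_{\mathrm F}^2\le\frac{8N}{P|Q|}\int_0^1\|F\|_{\mathrm F}^2=O\!\left(\frac{nk^2\log^3n}{P^2}\right).$$
For small enough $c_0$, Markov's inequality shows that $\|\Delta_q\|_{\mathrm F}\le1/2$ for at least $99\%$ of $q\in Q$.

*Duality.* Take such a $q$, and take $j$ with $w_j=1$. We have
$$\frac1q\sum_{\theta\in\Theta_q}F(\theta)+\lambda G^{-1}=I+\Delta_q\succeq I/2 .$$
Multiplying on both sides by $G^{1/2}$ gives
$$\frac1q\sum_{\theta\in\Theta_q}w(\theta)\Phi(\theta)\Phi(\theta)^*+\lambda I\succeq G/2\succeq G_j/2 .$$

Evaluate this at the coordinate vector of $\mathbf f\in U$. Using $\frac1q\sum_{\theta\in\Theta_q}|f(\theta)|^2=\|R_q\mathbf f\|_2^2$ and then (3), we obtain
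$$n\|R_q\mathbf f\|_2^2+\lambda\|\mathbf f\|_2^2\ge\frac12\int_0^1B_j|f|^2\ge\frac{|f(j/n)|^2}{4N}.$$
Since $\langle\mathbf f,\mathbf t_j\rangle=\operatorname{Re}f(j/n)$, it follows that
$$\langle\mathbf f,\mathbf t_j\rangle^2\le n^4\|R_q\mathbf f\|_2^2+n^{-2b}\|\mathbf f\|_2^2 .$$

Thus the linear functional $(n^2R_q\mathbf f,\,n^{-b}\mathbf f)\mapsto\langle\mathbf f,\mathbf t_j\rangle$ has norm at most one. Represent it by a vector $(\mathbf y_0,\mathbf z_0)$ of norm at most one. The choice $\mathbf y=n^2\mathbf y_0$ and $\mathbf z=n^{-b}\mathbf z_0$ proves the lemma. ∎

### 4.2 From Real Measurements to Bits

Fix an integer $c\ge1$, and put $b=c+4$. Suppose that a $k$-bit linear sketch approximates $\mathrm D_p$ within a factor $n^c$ for each $p\le P$, with probability $2/3$. Suppose also that $k$ satisfies the bound in Lemma 7. We derive a contradiction.

**The kernel.** We use the standard greedy construction of a dissociated set [14]. Fix $\mathcal L$, and scan the unit vectors $\mathbf e_0,\dots,\mathbf e_{n-1}$. Select $\mathbf e_i$ unless $\mathcal L(\mathbf e_i)$ is a $\{-1,0,1\}$-combination of the images of previously selected vectors.

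The subset sums of the selected images are distinct, so at most $k$ vectors are selected. Each unselected vector gives an element of $\ker\mathcal L$ with entries in $\{-1,0,1\}$, and these elements are linearly independent. Let $U$ be the orthogonal complement of their span, so that $\dim U\le k$. By rounding coefficients, every $\mathbf x\perp U$ is within $\ell_1$ distance $n^2$ of $\ker\mathcal L$.

**The hard inputs.** Choose $(q,j)$ uniformly from $Q\times[n]$. Let $\mathbf t$ be $n^b\mathbf t_j$ rounded to integers. Independently, choose uniform integer vectors
$$\mathbf Y\in[-n^{b+3},n^{b+3}]^q,\qquad\mathbf Z\in[-n^3,n^3]^n .$$
The input is one of
$$\mathbf a^{(0)}=R_q^T\mathbf Y+\mathbf Z,\qquad\mathbf a^{(1)}=\mathbf a^{(0)}+\mathbf t,$$
each with probability $1/2$. All entries have magnitude at most $n^{c+8}$.

**The distances differ.** We always have $\mathrm D_q(\mathbf a^{(0)})\le\|\mathbf Z\|_2\le n^{3.5}$. Also $\|\mathbf t_j\|_2^2\ge n/2$, and
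$$\mathbb E_j\|\Pi_q\mathbf t_j\|_2^2\le n\,\mathbb E_j\|\Pi_q\mathbf v_{j/n}\|_2^2=q .$$
So $\mathrm D_q(\mathbf t_j)\ge\sqrt n/2$ except with probability $4q/n\le0.004$. When this holds,
$$\mathrm D_q(\mathbf a^{(1)})\ge n^{b+1/2}/2-\sqrt n-n^{3.5}>n^{c+3.5}.$$
The decoder therefore identifies which input was chosen with probability at least $2/3-0.004$.

**The sketches are close.** For every $\mathcal L$, Lemma 7 applies to at least $98\%$ of the pairs $(q,j)$. For such a pair, multiply the decomposition by $n^b$. Round $n^b\mathbf y$ to an integer vector, and move $n^b\mathbf x$ to a nearby point of $\ker\mathcal L$. This gives integer vectors $\mathbf y'$ and $\mathbf z'$ with
$$\mathcal L(\mathbf t)=\mathcal L(R_q^T\mathbf y'+\mathbf z'),\qquad\|\mathbf y'\|_1\le2n^{b+2.5},\qquad\|\mathbf z'\|_1\le2n^2 .$$
Consequently,
$$\mathcal L(\mathbf a^{(1)})=\mathcal L\big(R_q^T(\mathbf Y+\mathbf y')+(\mathbf Z+\mathbf z')\big).$$
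The total variation distance between $(\mathbf Y,\mathbf Z)$ and $(\mathbf Y+\mathbf y',\mathbf Z+\mathbf z')$ is at most
$$\frac{\|\mathbf y'\|_1}{2n^{b+3}}+\frac{\|\mathbf z'\|_1}{2n^3}=o(1).$$
No decoder can then succeed with probability above $0.51+o(1)$, which is a contradiction.

For $P>n/1000$, we apply the same argument to the periods up to $n/1000$.

**Theorem 4.** *Fix an integer $c\ge1$, and let $\sqrt n\le P\le n$. Suppose that a $k$-bit linear sketch has the following guarantee. For every $\mathbf a\in\mathbb Z^n$ with entries of magnitude at most $n^{c+8}$, and every $p\le P$, it yields a value in $[\mathrm D_p(\mathbf a),\,n^c\,\mathrm D_p(\mathbf a)]$ with probability at least $2/3$. Then*
$$k=\Omega\!\left(\frac{P}{\sqrt n\,\log^{3/2}n}\right).$$

## 5 Conclusion

A polylogarithmic linear sketch can approximate the distance to periodicity, with constant relative error, for all periods up to about $\sqrt n$. Up to logarithmic factors, it can go no further. With additive error every period can be covered, which answers the noisy form of the question in [4].

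For the noiseless form, we obtain polylogarithmic space for periods up to $\sqrt n\operatorname{polylog}n$. For periods up to $0.49n$ we obtain $\tilde O(n^{1/3})$ bits, under a promise. We do not know whether that exponent is optimal, since Theorem 4 does not apply to the promise problem. We also leave open the exact cost of relative approximation above $P_0$, and whether these sketches can be given polylogarithmic update time.
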